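# Monte-Carlo Splicing Algorithms for DNF Probabilities and Unions of Branching Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate the probability that a DNF formula is true when its variables are independent and have arbitrary probabilities. Suppose the formula has $n$ variables and $m$ clauses of at most $k$ literals each. The coverage algorithm of Karp, Luby and Madras, implemented with lazy sampling, attains relative error $\varepsilon$ with probability $1-\delta$ in time $O(km\,\varepsilon^{-2}\ln(2/\delta))$. We obtain the same guarantee with
$$O\big[\big(km\,\varepsilon^{-1.54}+n\,(km/n)^{0.63}\,\varepsilon^{-2}\big)\ln^2(2m)\ln(2/\delta)\big]$$
arithmetic operations. The saving is polynomial when both $1/\varepsilon$ and $km/n$ are at least a fixed power of $m$. The exponents use the recent bound of $9/4$ on the exponent of matrix multiplication, but any subcubic exponent gives a saving. The algorithm joins prefixes of one set of samples to suffixes of another and evaluates all the resulting assignments by matrix products. It also applies to unions of read-once branching programs with a common variable order, and hence to unions of integer boxes, with an additional factor polynomial in the length and width of the programs.

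## 1. Introduction

An instance of the DNF probability problem is a formula $F=C_1\vee\dots\vee C_m$ over independent boolean variables $X_1,\dots,X_n$, together with the numbers $p_i(v)=\Pr[X_i=v]$. Each clause is a conjunction of at most $k\le n$ literals. We want $\mu=\Pr[F]$. When every $p_i(v)$ is $\frac12$ this is the DNF counting problem, which is #P-complete [Va]. An $\varepsilon,\delta$ approximation algorithm, for $0<\varepsilon,\delta<1$, returns a number $\tilde Y$ with
$$\Pr\big[\,|\tilde Y-\mu|\le\varepsilon\mu\,\big]\ge1-\delta .$$
After simplifying $F$, we may assume that $0<p_i(v)<1$, that every clause is satisfiable, and that every variable occurs, so $n\le km$. An arithmetic operation on real numbers, or a toss of a coin of given bias, takes one unit of time. We write $\ell=\ln(2m)$.

Karp, Luby and Madras [KLM] estimate the measure of a union of $m$ sets in $O(m\varepsilon^{-2}\ln(2/\delta))$ steps. For the DNF probability problem a step takes time $O(n)$. Burkhardt, Harris and Schmitt [BHS] reduce the expected cost of a step to the average clause length. Algorithms based on hashing [MSV] and on streaming [SSA] also have the product $m/\varepsilon^2$ in their running times. Bringmann et al. [BLN] prove that this product is unavoidable if the sets can be examined only through size, sampling and membership queries.

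We remove this product for arbitrary variable probabilities. Fix $\omega\in(2,3)$ such that $d\times d$ integer matrices can be multiplied in $O(d^\omega)$ operations, and put
$$\alpha=\frac{4(\omega-1)}{\omega+1}<2,\qquad \beta=\frac{\omega-1}{2}<1 .$$
Our main result, Theorem I of Section 5, is an $\varepsilon,\delta$ approximation algorithm with running time
$$O\big[\big(km\,\varepsilon^{-\alpha}+n\,(km/n)^{\beta}\varepsilon^{-2}\big)\,\ell^2\ln(2/\delta)\big].\tag{1}$$
The value $\omega=2.372$ [ADV] gives $\alpha<1.63$ and $\beta<0.69$. By recent preprints [Op, Pa], every $\omega>9/4$ is admissible, and $\omega=2.251$ gives $\alpha<1.54$ and $\beta<0.63$.

Taking $k=n$, the factor $m\varepsilon^{-2}$ of [KLM] becomes $(m\varepsilon^{-1.54}+m^{0.63}\varepsilon^{-2})\ell^2$. For example, when $\varepsilon=m^{-1/2}$ and $\delta$ is constant, the time falls from $O(nm^2)$ to $O(nm^{1.77}\ell^2)$. There is no gain over [BHS] when $1/\varepsilon$ or $km/n$ is bounded. Their bound can also be better when the longest clause is much longer than the average one.

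The algorithm is an instance of the following scheme. We have independent random objects $x$ and $y$ with finitely many values, and real functions $V(x)$ and $W(x,y)$. We draw independent copies $x^1,\dots,x^s$ and $y^1,\dots,y^t$, and average $V(x^a)-W(x^a,y^b)$ over all $st$ pairs.

**TWO-SAMPLE ESTIMATOR THEOREM.** *Suppose that $E_x[W(x,y)]=0$ for every $y$, and that $V(x)-E_y[W(x,y)]=\mu$ for every $x$. Then the average has mean $\mu$ and variance at most $E[W^2]/(st)$.*

*Proof.* This is the standard calculation for a degenerate $U$-statistic, which goes back to [Ho]. It is repeated in the Appendix. □

Thus $s+t$ samples can do the work of $st$. To make use of this we need three things.

1. The moment $E[W^2]$ must be small enough to give relative error, however small $\mu$ is.
2. The $st$ values of $W$ must be computable together by matrix products.
3. An accurate unbiased estimate of $V(x)$ must require tests against only a few clauses.

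## 2. A Naive Splicing Algorithm

This section serves only as motivation. For an assignment $z$, let $z_{\le i}$, $z_{<i}$ and $z_{>i}$ be the indicated parts of it. Juxtaposition denotes concatenation.

Let $f$ be the indicator of $F$, and draw $x$ and $y$ from the given product distribution. Put $V(x)=f(x)$ and
$$W(x,y)=\sum_{i=1}^n\Big(f(x_{\le i}\,y_{>i})-\sum_{v}p_i(v)f(x_{<i}\,v\,y_{>i})\Big).$$
For fixed $y$, the summands are martingale differences. For fixed $x$, the $i$th summand has mean $\Pr[F\mid x_{\le i}]-\Pr[F\mid x_{<i}]$, and these means add up to $f(x)-\mu$. So the theorem applies, with $E[W^2]\le n\mu$. The number of clauses satisfied by $x_{\le i}y_{>i}$ is an inner product of a vector depending on $x$ with a vector depending on $y$, so the second requirement holds as well.

The first requirement fails. The variance bound calls for $st$ of order $n/(\mu\varepsilon^2)$, and $\mu$ can be exponentially small. Nor is it enough to draw $x$ and $y$ from the satisfying assignments.

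**EXAMPLE 1.** Let $C_j=X_j\wedge X_{m+j}$, and let each variable be true with probability much less than $1/m^2$. A typical satisfying assignment has only two true variables. The first half of one and the second half of another satisfy $F$ only about once in $m$ tries, so almost all pairs are wasted.

In this example the first half of an assignment reveals which clause matters, and a single clause is cheap to treat directly. The next section turns this observation into a general trade-off.

## 3. The Splicing Algorithm for the Union of Sets Problem

Let $P$ be the product distribution on $\{0,1\}^n$. For a prefix $x$, let $[x]$ be the set of its extensions, and write $P(x)$ for $P([x])$. We use the same notation for suffixes and for other distributions.

The input consists of nonempty sets $D_1,\dots,D_m\subseteq\{0,1\}^n$ with union $D$. Put $\mu=P(D)$ and $U=\sum_jP(D_j)$. For a set $L$ of indices, put $D_L=\bigcup_{j\in L}D_j$. We make one structural assumption.

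**Splitting assumption.** For each $i=1,\dots,n$ there is a designated subfamily $\mathcal S_i$ of the sets whose union is $D$. Each member of $\mathcal S_i$ has the form $A\times B$ with $A\subseteq\{0,1\}^i$ and $B\subseteq\{0,1\}^{n-i}$.

If each $D_j$ is the solution set of a clause, we take $\mathcal S_i$ to be the whole family and put $I=3+6\ln m$. Otherwise we put $I=n$. The algorithm has a real parameter $M$ with $1\le M\le m$.

**Rows.** A *row* is an assignment drawn from the mixture
$$Q=\frac1m\sum_jP(\,\cdot\mid D_j).$$
For a prefix $x$ with $Q(x)>0$, let
$$Q(v\mid x)=\frac{Q(xv)}{Q(x)},\qquad \pi_j(x)=\frac{P(x\mid D_j)}{m\,Q(x)} .$$
Thus $\pi_j(x)$ is the probability that a row beginning with $x$ was drawn from $D_j$.

**Lists.** A *list rule* assigns a set of indices $L(x)$ to each such prefix. The list of the empty prefix is empty, $L(x)\subseteq L(xv)$, and:

* (L1) if $j\in L(xv)\setminus L(x)$, then $\pi_j(xv)>1/M$;
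* (L2) if $j\notin L(x)$, then $\pi_j(x)\le2/M$.

If $Q(xv)=0$ we set $L(xv)=L(x)$. The *eager rule* adds $j$ as soon as $\pi_j$ exceeds $1/M$.

Define
$$G(x)=([x]\cap D)\setminus D_{L(x)},\qquad R(xv)=([xv]\cap D_{L(xv)})\setminus D_{L(x)} .$$
The set $G(x)$ is the part of the union not yet covered by the list, and $R(xv)$ is the part removed at the last step. For a prefix $x$, put $H(x)=P(G(x))/Q(x)$, with $H(x)=0$ if $Q(x)=0$. For a complete row $x$, put
$$\Pi(x)=\sum_{i=1}^n\sum_{v}\frac{P(R(x_{<i}v))}{Q(x_{<i})},\qquad V(x)=H(x)+\Pi(x).$$
For a complete row, $H(x)$ is $0$ if $x\in D_{L(x)}$ and is $P(x)/Q(x)$ otherwise.

**Columns.** To *scan* a collection of sets for $z$ is to test them in uniformly random order, stopping at the first that contains $z$.

A *coverage trial* is a variant of the trial in [KLM]. It chooses $j$ with probability $P(D_j)/U$, draws $y$ from $P(\cdot\mid D_j)$, and scans all $m$ sets for $y$. If the scan stops at $D_j$, the trial returns $y$, which we call a *column*. Otherwise it returns $\bot$.

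Let $u\in\{0,1\}^{n-i}$ be a suffix of a member of $D$. Among the sets $A\times B\in\mathcal S_i$ with $u\in B$, take one that maximizes $P(A)$, breaking ties by index. Call its first factor $A_i(u)$. For a column $y$ and a prefix $x$ of length $i\ge1$, define
$$\gamma_i(y)=\frac{\mathbf 1[\,y_{\le i}\in A_i(y_{>i})\,]}{P(A_i(y_{>i}))},\qquad 
H_y(x)=U\,\gamma_i(y)\,\frac{P(x)}{Q(x)}\,\mathbf 1[\,x\,y_{>i}\in G(x)\,].$$
We set $H_y(x)=0$ if $y=\bot$ or $Q(x)=0$. For any function $h$ on prefixes and any row $x$, let
$$\Delta_ih(x)=h(x_{\le i})-\sum_vQ(v\mid x_{<i})\,h(x_{<i}v).$$
Our function of two samples is $W(x,y)=\sum_{i=1}^n\Delta_iH_y(x)$.

**Private trials.** We estimate $\Pi(x)$ separately for each row, using a parameter $\lambda>0$. For each $i$, each $v$ and each $j\in L(x_{<i}v)\setminus L(x_{<i})$, let
$$\nu=\lambda\,P(D_j\cap[x_{<i}v])/Q(x_{<i}).$$
Run the following trial $\lfloor\nu\rfloor$ times, and once more with probability $\nu-\lfloor\nu\rfloor$.

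1. Draw $z$ from $P(\cdot\mid D_j\cap[x_{<i}v])$.
2. Scan the sets indexed by $L(x_{<i}v)\setminus L(x_{<i})$ for $z$. Fail unless the scan stops at $D_j$.
3. Scan the sets indexed by $L(x_{<i})$ for $z$. Succeed if none contains $z$.

Let $\tilde\Pi(x)$ be the total number of successes divided by $\lambda$.

**SPLICING ALGORITHM.**

1. Run coverage trials until one returns a column. If this takes $N$ trials, set $\theta\leftarrow20N/U$.
2. Set $s\leftarrow\lceil18\sqrt{mI/M}/\varepsilon\rceil$, $\ t\leftarrow\lceil s\theta U\rceil$, $\ \lambda\leftarrow40\theta/(s\varepsilon^2)$.
3. Draw rows $x^1,\dots,x^s$. Run $t$ new coverage trials, with outcomes $y^1,\dots,y^t$.
4. Run the private trials of each row.
5. Output
$$\tilde Y\leftarrow\frac1s\sum_a\big(H(x^a)+\tilde\Pi(x^a)\big)-\frac1{st}\sum_{a,b}W(x^a,y^b).$$

**SPLICING THEOREM.** *Suppose the splitting assumption holds, and let $L$ be any list rule. Step 1 makes at most $m$ membership tests on average, and gives $1\le\theta\mu\le400$ with probability at least $9/10$. Conditioned on any such $\theta$:*

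1. *$\tilde Y$ has mean $\mu$ and variance at most $\varepsilon^2\mu^2/20$;*
2. *the expected number of columns is $O(s)$;*
3. *steps 3 and 4 make $O(sm+M\ell^2/\varepsilon^2)$ membership tests on average.*

*Proof.* In the Appendix. □

Every trial makes at least one test, so the bounds on tests also bound the numbers of trials.

To get a worst-case time bound, we cut off step 1, and separately the remaining steps, at 40 times the bound on their expected time. An aborted run outputs zero. By the inequalities of Chebyshev and Markov, a run errs by more than $\varepsilon\mu$ with probability at most $\frac1{10}+\frac1{20}+\frac2{40}=\frac15$. The median of $O(\ln(2/\delta))$ runs is therefore an $\varepsilon,\delta$ approximation. From now on we bound the expected time of one run, given $1\le\theta\mu\le400$.

## 4. Implementation of the Splicing Algorithm for the DNF Probability Problem

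Let $D_j$ be the solution set of $C_j$. Let $J_i$ be the set of indices of clauses that mention $X_i$, and put $d_i=|J_i|$, so that $\sum_id_i\le km$.

*Trials.* We choose a clause by binary search, set its variables, and draw any other variable only when it is first inspected, as in [SSA, BHS]. A private trial reads its prefix from the row without copying it. The random order of a scan is generated one element at a time. A trial then costs $O(k+\ell)$ to start, or $O(k)$ if it is private, and $O(k)$ per test. Completing a column costs $O(n)$.

*Rows.* While reading a row we keep the numbers $\sigma_j=P(x\mid D_j)/P(x)$ for the current prefix $x$, together with their sum. At step $i$ they change only for $j\in J_i$. All required quantities follow from
$$\frac{Q(x)}{P(x)}=\frac1m\sum_j\sigma_j,\qquad \pi_j(x)=\frac{\sigma_j}{\sum_{j'}\sigma_{j'}},\qquad 
\frac{P(D_j\cap[xv])}{Q(x)}=mP(D_j)\,\pi_j(xv)\,Q(v\mid x).$$

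*Columns.* For a column $y$, keep in a heap the clauses that $y_{>i}$ does not falsify. The key of a clause is the probability of its literals on $X_1,\dots,X_i$. Step $i$ affects only the clauses in $J_i$, so all the weights $\gamma_i(y)$ are found in time $O(km\ell)$.

*Pairs.* For each row $x$, step $i$ and value $v$, form two vectors in $\{0,1\}^m$. The first marks the clauses not falsified by $x_{<i}v$. The second marks those among them whose indices lie in $L(x_{<i}v)$. Stack these $4s$ vectors into a matrix $\mathbf A_i$. Let the $(j,y)$ entry of $\mathbf B_i$ be $1$ if $y_{>i}$ does not falsify $C_j$, and $0$ otherwise.

Then $x_{<i}v\,y_{>i}\in G(x_{<i}v)$ exactly when the first of the two corresponding entries of $\mathbf A_i\mathbf B_i$ is positive and the second is zero. Given this product, each $\Delta_iH_y(x)$ takes constant time. Outcomes $\bot$ contribute nothing and are left out of the matrix.

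By cutting into square blocks, an $s\times d$ matrix can be multiplied by a $d\times s$ matrix in time $O(T(d))$, where
$$T(d)=s^2d^{\,\omega-2}+d\,s^{\omega-1}.$$
With the eager rule a row costs $O(nm)$, so one run takes expected time $O(\ell nT(m)+nM\ell^2/\varepsilon^2)$. Lemma 8 of the Appendix chooses $M$ so that this is
$$O\big[n\,(m\varepsilon^{-\alpha}+m^\beta\varepsilon^{-2})\,\ell^2\big].$$

## 5. Incremental Splicing for Formulas with Short Clauses

When $k$ is much smaller than $n$, we cannot afford to handle all $m$ clauses at each step. The matrix $\mathbf B_i$ changes only at the indices in $J_i$. The eager list, however, can change anywhere, because falsifying one clause raises $\pi_j$ for the others. The factor of two in (L2) allows us to postpone these changes.

The *load* of step $i$ is $\sum_{j\in J_i}\pi_j(x_{<i})$. The *lazy rule* keeps a counter, initially zero, and acts as follows at step $i$.

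1. Add the load to the counter.
2. If the counter exceeds $\frac12$, call the step *full*, reset the counter to zero, and examine every index. Otherwise examine only the indices in $J_i$.
3. For each $v$, obtain $L(x_{<i}v)$ from $L(x_{<i})$ by adding the examined indices $j$ with $\pi_j(x_{<i}v)>1/M$.

Divide the steps into consecutive *epochs*, closing an epoch as soon as the sum of its $d_i$ reaches $m$. There are at most $k+1$ epochs, and in each the sum is less than $2m$. Lemma 9 shows that the lazy rule is a list rule, and that a row has at most five full steps per epoch on average.

We read all the rows first, and then compute the products one epoch at a time. For each row, cut the epoch into *segments*, beginning a new segment at each full step and at each step following a full step. Give every segment its own four vectors in $\mathbf A_i$. While $i$ is in the segment, these are the vectors of Section 4. Before the segment they are frozen at their first values, and after it at their last values.

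If steps $i-1$ and $i$ lie in the same segment, then neither is full. Hence, within an epoch, $\mathbf A_i$ agrees with $\mathbf A_{i-1}$ outside the indices $J=J_{i-1}\cup J_i$. The same holds for $\mathbf B_i$. Writing a superscript $J$ for restriction to these indices, we have
$$\mathbf A_i\mathbf B_i=\mathbf A_{i-1}\mathbf B_{i-1}-\mathbf A_{i-1}^J\mathbf B_{i-1}^J+\mathbf A_i^J\mathbf B_i^J.\tag{2}$$
We compute the first product of each epoch directly and the others from (2).

**THEOREM I.** *For formulas with $n$ independent variables of arbitrary probabilities and $m$ clauses of at most $k$ literals, the DNF probability problem has an $\varepsilon,\delta$ approximation algorithm with running time*
$$O\big[\big(km\,\varepsilon^{-\alpha}+n\,(km/n)^{\beta}\varepsilon^{-2}\big)\ln^2(2m)\ln(2/\delta)\big].$$

*Proof.* In the Appendix. □

## 6. An Application to Unions of Branching Programs and Boxes

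A *program of width $w$* has layers $0,\dots,n$ of at most $w$ nodes each, with a single start node in layer $0$. For each $v\in\{0,1\}$, a node of layer $i-1$ has at most one outgoing edge labelled $v$, and this edge leads to layer $i$. An assignment is accepted if following its bits in order leads from the start node to layer $n$. Such programs can express parity and cardinality conditions, which have no short DNF in general.

The set accepted by a program need not split. However, the accepted assignments that pass through a given node of layer $i$ do form a product $A\times B$. Given $r$ programs, we take as $D_1,\dots,D_m$ all nonempty sets of this kind for $i\ge1$, and let $\mathcal S_i$ consist of those from layer $i$. The splitting assumption then holds, with $m\le rwn$.

**THEOREM II.** *Given $r$ programs of width $w$ that read the same $n$ independent variables in the same order, the probability that at least one accepts has an $\varepsilon,\delta$ approximation algorithm with running time*
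$$O\big[n^3w^2\big(r\varepsilon^{-\alpha}+r^\beta\varepsilon^{-2}\big)\ln^2(2rwn)\ln(2/\delta)\big].$$

*Proof.* In the Appendix. □

For constant $\delta$, the method of [KLM] takes time $O(nr\varepsilon^{-2})$ after preprocessing. Theorem II is faster when $r$ and $1/\varepsilon$ are large and polynomially related, and $n$ and $w$ are at most a sufficiently small power of $r$.

As an example, consider $r$ axis-parallel boxes in an integer grid. Let $n$ be the dimension times the number of bits per coordinate. Each box is accepted by a program of width three. The program reads each coordinate from its leading bit, and records whether the bits read so far match the lower endpoint, match the upper endpoint, or lie strictly between.

The number of grid points in the union can therefore be approximated in the time of Theorem II with $w=3$. In fixed dimension $d$, the bound $O((r+\varepsilon^{-2})\log^{2d+1}r)$ of [BLN] is better, but ours is polynomial in the dimension.

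## 7. Related Ideas and Summary

Several ingredients come from earlier work. The coverage trial, and the observation that a random scan is short at a heavily covered point, are from [KLM]. The function $W$ is a martingale control variate in the sense of Henderson and Glynn [HG]. Recombining independent parts of different samples is the idea behind product-form estimators [KCJ]. Sinclair and Jerrum [SJ] use rough counts for prefixes to obtain a more accurate total. Lemma 4 adapts the fact that a mixture of few product measures has small dual total correlation; see [Au].

The new element is the division of the union by means of the lists. Sets outside the list admit shared samples with small relative variance, and sets on the list are few enough to be sampled directly. This is what gives relative error for arbitrary probabilities.

We leave open whether $km$ in (1) can be replaced by the length of the formula. We also do not know whether a polynomial saving is possible, for arbitrary probabilities, on all formulas with $km/n$ bounded.

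## Appendix: Proof of Theorems

**Proof of the Two-Sample Estimator Theorem.** Let
$$Z(x,y)=V(x)-W(x,y)-\mu=E_{y'}[W(x,y')]-W(x,y).$$
This has mean zero when either argument is fixed. The $st$ variables $Z(x^a,y^b)$ therefore have mean zero and are pairwise uncorrelated. Each has second moment at most $E[W^2]$. □

The next seven statements lead to the Splicing Theorem.

**LEMMA 1.** *If $c\ge1$ of $a$ sets contain $z$, a scan stops at each of those $c$ sets with probability $1/c$, and makes at most $a/c$ tests on average. A coverage trial returns each $y\in D$ with probability $P(y)/U$, and makes at most $m\mu/U$ tests on average.*

*Proof.* The first claim holds by symmetry. The expected number of tests is $(a+1)/(c+1)\le a/c$. A coverage trial draws a point $y$ lying in $c$ sets with probability $cP(y)/U$, and the last two claims follow. □

Let $\phi$ be a function on $\{0,1\}^{n-i}$ that vanishes except on suffixes of members of $D$. Since $A_i(u)\times\{u\}\subseteq D$, Lemma 1 gives
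$$E_y\big[U\gamma_i(y)\phi(y_{>i})\big]=\sum_uP(u)\phi(u),\qquad 
E_y\big[U^2\gamma_i(y)^2\phi(y_{>i})\big]=U\sum_u\frac{P(u)\phi(u)}{P(A_i(u))}.\tag{3}$$
The sums are over those suffixes, and the outcome $\bot$ contributes zero.

**LEMMA 2.** *The functions $V$ and $W$ of Section 3 satisfy the hypotheses of the Two-Sample Estimator Theorem. Moreover, $E[\Pi(x)]\le\mu$.*

*Proof.* For any $h$, the variables $\Delta_ih(x)$ are martingale differences under $Q$. Hence $E_x[W(x,y)]=0$.

By the first identity in (3), $E_y[H_y(x)]=H(x)$ for every nonempty prefix $x$. Thus, for a row $x$, we have $E_y[W(x,y)]=\sum_i\Delta_iH(x)$.

The set $G(x_{<i})$ is the disjoint union of the sets $G(x_{<i}v)$ and $R(x_{<i}v)$ for $v=0,1$. Taking measures and dividing by $Q(x_{<i})$ gives
$$H(x_{<i})-H(x_{\le i})=\sum_v\frac{P(R(x_{<i}v))}{Q(x_{<i})}-\Delta_iH(x).$$
At the empty prefix $H$ equals $\mu$. Summing over $i$ therefore gives $\mu=V(x)-E_y[W(x,y)]$. Averaging over $x$ gives $E[\Pi]\le E[V]=\mu$. □

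For a sequence $f=(f_1,\dots,f_n)$ of zero–one functions on assignments, define
$$\mathcal E(f)=\sum_{i=1}^n\sum_{x,u}P(x)P(u)\Big(f_i(x0u)\sqrt{p_i(0)Q(1\mid x)}-f_i(x1u)\sqrt{p_i(1)Q(0\mid x)}\Big)^2 .$$
Here $x$ ranges over the prefixes of length $i-1$ with $Q(x)>0$, and $u$ over $\{0,1\}^{n-i}$. Dropping the cross term of each square shows that
$$\mathcal E(f)\le\sum_iP(f_i=1).\tag{4}$$

**LEMMA 3.** *Let $g_i(z)=\mathbf 1[z\in G(z_{\le i})]$. Then $E[W^2]\le(8mU/M)\,\mathcal E(g)$.*

*Proof.* Martingale differences are orthogonal, so $E[W^2]=\sum_iE[(\Delta_iH_y)^2]$.

Fix $i$ and a prefix $x$ of length $i-1$, and write $q_v=Q(v\mid x)$. If $q_0q_1=0$, then $\Delta_iH_y$ vanishes on all rows extending $x$. Otherwise put
$$\xi_v(u)=g_i(xvu)\,P(xv)/Q(xv).$$
Given $x$ and $y$, the second moment of $\Delta_iH_y$ is $q_0q_1(H_y(x0)-H_y(x1))^2$. By the second identity in (3), the contribution of $x$ to $E[(\Delta_iH_y)^2]$ is
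$$U\,Q(x)\,q_0q_1\sum_u\frac{P(u)}{P(A_i(u))}\big(\xi_0(u)-\xi_1(u)\big)^2.\tag{5}$$

Suppose $\xi_v(u)>0$. Some $D_j=A\times B$ in $\mathcal S_i$ contains $xvu$, and $j\notin L(xv)$ because $xvu\in G(xv)$. By (L2) and the choice of $A_i(u)$,
$$\frac2M\ge\pi_j(xv)=\frac{P(xv)}{mP(A)Q(xv)}\ge\frac{\xi_v(u)}{mP(A_i(u))}.$$
Thus both $\xi_0$ and $\xi_1$ are at most $2mP(A_i(u))/M$, and so
$$(\xi_0-\xi_1)^2\le\frac{8mP(A_i(u))}{M}\big(\sqrt{\xi_0}-\sqrt{\xi_1}\big)^2 .$$
Finally, since $P(xv)/Q(xv)=P(x)p_i(v)/(Q(x)q_v)$,
$$Q(x)q_0q_1\big(\sqrt{\xi_0}-\sqrt{\xi_1}\big)^2=P(x)\Big(g_i(x0u)\sqrt{p_i(0)q_1}-g_i(x1u)\sqrt{p_i(1)q_0}\Big)^2 .$$
Substitute these into (5) and sum over $i$ and $x$. □

**LEMMA 4.** *Suppose each $D_j$ is the solution set of a clause. Let $\Lambda$ be either the list rule $L$ or the constant map with value $\{1,\dots,m\}$. Let $f_i(z)=1$ if $z\in D$ and $z\in D_{\Lambda(z_{<i})}$, and let $f_i(z)=0$ otherwise. Then $\mathcal E(f)\le\mu\ln m$.*

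*Proof.* Fix $i,x,u$, and write $q_v=Q(v\mid x)$ and $\bar p=\sum_vf_i(xvu)p_i(v)$. Terms with $\bar p=0$ vanish. Otherwise let $\kappa_v=f_i(xvu)p_i(v)/\bar p$, and note that $\kappa_v>0$ implies $q_v>0$. The square in the definition of $\mathcal E$ is $\bar p$ times
$$\big(\sqrt{\kappa_0q_1}-\sqrt{\kappa_1q_0}\big)^2=1-\Big(\sum_v\sqrt{\kappa_vq_v}\Big)^2\le-2\ln\sum_v\sqrt{\kappa_vq_v}\le\sum_{v:\,\kappa_v>0}\kappa_v\ln\frac{\kappa_v}{q_v}.$$
The two inequalities are $1-a\le-\ln a$ and Jensen's inequality. Write $\kappa(i,z)$ for $\kappa_v$ when $z=xvu$. We obtain
$$\mathcal E(f)\le\sum_{z\in D}P(z)\sum_{i:\,f_i(z)=1}\ln\frac{\kappa(i,z)}{Q(z_i\mid z_{<i})}.\tag{6}$$

Fix $z$ for which the inner sum is not empty. Let $x$ be the shortest prefix of $z$ with $z\in D_{\Lambda(x)}$, and let $i_0$ be its length. Since $\Lambda$ only grows along $z$, the inner sum runs over $i_0<i\le n$.

Choose $j\in\Lambda(x)$ with $z\in D_j$. Then $\pi_j(x)\ge1/m$. For the constant map, this holds because $x$ is empty. For $\Lambda=L$, the minimality of $x$ shows that $j$ has just joined the list, so (L1) applies.

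Let $i>i_0$. If $C_j$ does not mention $X_i$, then changing $z_i$ keeps $z$ in $D_j$, so $\kappa(i,z)=p_i(z_i)$. For the other $i$ we use $\kappa(i,z)\le1$. Hence
$$\prod_{i>i_0}\kappa(i,z)\le P(z\mid D_j\cap[x]).$$
On the other hand,
$$\prod_{i>i_0}Q(z_i\mid z_{<i})=\frac{Q(z)}{Q(x)}\ge\frac{P(z\mid D_j)}{mQ(x)}=\pi_j(x)\,P(z\mid D_j\cap[x]).$$
So every inner sum in (6) is at most $\ln m$. □

**COROLLARY 5.** $E[W^2]\le8mIU\mu/M$.

*Proof.* By Lemma 3 it suffices to show $\mathcal E(g)\le I\mu$. For general sets, (4) gives $\mathcal E(g)\le n\mu$.

For clauses, let $f$ and $f'$ be the sequences of Lemma 4 for the constant map and for $L$, respectively. Let $e_i(z)=\mathbf 1[z\in R(z_{\le i})]$. Then $g_i=f_i-f'_i-e_i$. Each $z\in D$ has $e_i(z)=1$ for at most one $i$, so $\mathcal E(e)\le\mu$ by (4). Therefore
$$\mathcal E(g)\le3\big(\mathcal E(f)+\mathcal E(f')+\mathcal E(e)\big)\le(3+6\ln m)\mu .\qquad\square$$

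**LEMMA 6.** $\sum_{z\in D}P(z)\,|L(z)|\le3M\mu\,(3+\log_2m)$.

*Proof.* Under $Q$, each $\pi_j(x_{\le i})$ is a nonnegative martingale. By (L1) and the maximal inequality, given a prefix $x$, index $j$ joins the list later with probability at most $M\pi_j(x)$. The expected number of later additions is thus at most $M$. So there are more than $2M$ of them with probability at most $\frac12$.

A single step adds fewer than $M$ indices, because the $\pi_j$ sum to one. When the size of the list first reaches $3Ma$, for an integer $a\ge0$, it is therefore less than $3Ma+M$. It then goes on to reach $3M(a+1)$ with probability at most $\frac12$. Hence $Q(|L(z)|\ge3Ma)\le2^{-a}$.

For $z\in D_j$ we have $Q(z)\ge P(z)/(mP(D_j))\ge P(z)/(m\mu)$. The sum in the lemma is consequently at most
$$3M\mu\sum_{a\ge0}\min(1,m2^{-a})\le3M\mu\,(3+\log_2m).\qquad\square$$

**LEMMA 7.** *Given the row $x$, the estimate $\tilde\Pi(x)$ has mean $\Pi(x)$ and variance at most $\Pi(x)/\lambda$. The private trials of a random row make $O(\lambda\mu M\ell^2)$ tests on average.*

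*Proof.* Fix $z\in D$, and let $c_i$ be the number of indices $j\in L(z_{\le i})$ with $z\in D_j$. The point $z$ can be drawn at step $i$ only if $x_{<i}=z_{<i}$ and $c_i>c_{i-1}$. In that case it is drawn $(c_i-c_{i-1})\lambda P(z)/Q(z_{<i})$ times on average.

By Lemma 1, it passes the first scan $\lambda P(z)/Q(z_{<i})$ times on average. The trial then succeeds exactly when $c_{i-1}=0$, that is, when $z\in R(z_{\le i})$. So the expected number of successes is $\lambda\Pi(x)$. Given $x$, the number of successes is a sum of independent zero–one variables, so its variance is at most its mean.

The event $x_{<i}=z_{<i}$ has probability $Q(z_{<i})$. By Lemma 1, the expected number of tests made on $z$ is at most
$$\lambda P(z)\sum_{i:\,c_i>c_{i-1}}\Big(|L(z_{\le i})\setminus L(z_{<i})|+\frac{|L(z_{<i})|}{\max(1,c_{i-1})}\Big).$$
The values $c_{i-1}$ in this sum are distinct and less than $m$. The expression is therefore at most $\lambda P(z)|L(z)|(3+\ln m)$. Sum over $z$ and apply Lemma 6. □

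**Proof of the Splicing Theorem.** By Lemma 1, $N$ is geometric with mean $U/\mu$, and by Wald's identity step 1 makes at most $m$ tests on average. The event $N<U/(20\mu)$ has probability at most $1/20$ by the union bound. The event $N>20U/\mu$ has probability at most $1/20$ by Markov's inequality. Outside these events, $1\le\theta\mu\le400$.

Fix such a $\theta$. Then $s\le t\mu/U\le401s$. Claim 2 follows from Lemma 1. Since $s\lambda\mu=O(\varepsilon^{-2})$, claim 3 follows from Lemmas 1 and 7.

If $\tilde\Pi$ were replaced by $\Pi$, then by Lemma 2 and Corollary 5 the output would have mean $\mu$ and variance at most
$$\frac{8mIU\mu}{Mst}\le\frac{8mI\mu^2}{Ms^2}\le\frac{\varepsilon^2\mu^2}{40}.$$
Given the rows and the outcomes $y^b$, the errors $\tilde\Pi(x^a)-\Pi(x^a)$ are independent with mean zero. By Lemmas 2 and 7, they add at most $\mu/(s\lambda)\le\varepsilon^2\mu^2/40$ to the variance. This proves claim 1. □

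We turn to the running times. The function $T$ is increasing and concave, with $T(0)=0$. It satisfies $T(d)\ge s^2+sd$ for $d\ge1$.

**LEMMA 8.** *Let $1\le d\le m$, $\ \tau=\max(d^{\,\beta-1},\varepsilon^{2-\alpha})$ and $M=\tau m$. Then $1\le M\le m$, and*
$$T(d)=O(I\,d\tau/\varepsilon^2),\qquad d\tau/\varepsilon^2\le d\varepsilon^{-\alpha}+d^{\,\beta}\varepsilon^{-2}.$$

*Proof.* The range of $M$ and the last inequality are immediate. We have $s^2=O(I/(\tau\varepsilon^2))$. Also
$$d^{\,\omega-3}=(d^{\,\beta-1})^2\le\tau^2,\qquad \varepsilon^{3-\omega}=(\varepsilon^{2-\alpha})^{\beta+1}\le\tau^{\beta+1}.$$
Hence $s^2d^{\,\omega-3}=O(I\tau/\varepsilon^2)$, and
$$s^{\omega-1}=O\big(I\tau^{-\beta}\varepsilon^{3-\omega}/\varepsilon^2\big)=O(I\tau/\varepsilon^2).$$
Adding these two bounds and multiplying by $d$ gives the bound on $T(d)$. □

**LEMMA 9.** *The lazy rule is a list rule. In any epoch, the expected number of full steps of a row is at most five.*

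*Proof.* Only (L2) needs proof. Let $x$ have length $i-1$, and let $\eta<1$ be the load of step $i$. For $j\notin J_i$ we have $P(xv\mid D_j)=p_i(v)P(x\mid D_j)$. Summing over these $j$ gives $Q(xv)\ge p_i(v)(1-\eta)Q(x)$. Hence
$$\pi_j(xv)\le\pi_j(x)/(1-\eta)\qquad\text{for }j\notin J_i .$$

Suppose $j$ is not on the list. Then $\pi_j\le1/M$ when $j$ was last examined, or at the empty prefix if it never was. No step since then has been full or has had $j\in J_i$. The loads of these steps sum to at most $\frac12$, so the product of the factors $1-\eta$ is at least $\frac12$. This proves (L2).

Since $\pi_j$ is a martingale starting at $1/m$, the expected load of step $i$ is $d_i/m$. The expected total load of an epoch is thus less than two. Each full step after the first in the epoch uses up more than $\frac12$ of this load. The expected number of full steps is therefore at most $1+2\cdot2$. □

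**Proof of Theorem I.** Use the implementation of Section 5. Let $d=km/n$, which lies between $1$ and $m$, and choose $M$ by Lemma 8.

By Lemma 9, a row has $O(1)$ segments per epoch on average. Reading a row and recording the changes to its vectors costs $O(m)$ per segment and $O(d_i)$ at step $i$. This is $O(km)$ on average. A column costs $O(km\ell)$. By the Splicing Theorem, the rows, columns and trials together take expected time
$$O(skm\ell+kM\ell^2/\varepsilon^2).$$

In each epoch, cut the vectors of $\mathbf A_i$ into groups of at most $s$, and do the same with the columns. The two numbers of groups are independent, and each has bounded expectation. By (2), computing all the products and all the terms $\Delta_iH_y(x)$ takes expected time
$$O\Big((k+1)T(m)+\sum_{i=2}^nT(d_{i-1}+d_i)\Big).$$
By concavity and $k\le n$, we have $kT(m)\le nT(d)$. By concavity and monotonicity, the sum is at most $nT(2d)\le2nT(d)$.

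Finally, $skm\le nT(d)$, $\ kM=nd\tau$ and $I=O(\ell)$. By Lemma 8, one run takes expected time
$$O(\ell^2\,nd\tau/\varepsilon^2)=O\big[(km\,\varepsilon^{-\alpha}+nd^{\,\beta}\varepsilon^{-2})\,\ell^2\big].$$
The truncation and repetition described in Section 3 complete the proof. □

**Proof of Theorem II.** If no program accepts anything, output zero. Otherwise use the sets of Section 6, the eager rule, $I=n$, and the value of $M$ from Lemma 8 with $d=m$.

Each $D_j$ has its own program of width at most $w$, obtained by deleting the other nodes in the layer of its defining node. In time $O(mnw)$ we tabulate, for every node of these $m$ programs, the probability of reaching it and the probability of acceptance from it.

A membership test then costs $O(n)$, and so does a draw from $P(\cdot\mid D_j\cap[x])$. The number $\sigma_j$ of Section 4 is the acceptance probability of the node reached by $x$, divided by $P(D_j)$; it is zero if no node is reached. A row therefore costs $O(mn)$. For a column $y$, a backward pass of cost $O(mnw)$ finds, for every $i$, the nodes of layer $i$ from which $y_{>i}$ is accepted. This also yields the weights $\gamma_i(y)$.

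Index the vectors of $\mathbf A_i$ by the at most $mw$ nodes in layer $i$ of the $m$ programs. The first vector for $x_{<i}v$ marks the nodes it reaches. The second marks only those that belong to programs indexed by $L(x_{<i}v)$. The matrix $\mathbf B_i$ marks the nodes from which $y_{>i}$ is accepted. As in Section 4, the product decides whether $x_{<i}v\,y_{>i}\in G(x_{<i}v)$.

One run thus takes expected time $O(\ell nT(mw)+nM\ell^2/\varepsilon^2)$. Since $T(mw)\le wT(m)$, Lemma 8 bounds this by
$$O\big[n^2w\,(m\varepsilon^{-\alpha}+m^\beta\varepsilon^{-2})\,\ell^2\big].$$
Substitute $m\le rwn$, then truncate and repeat as in Section 3. □
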